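# The Price of Periodic Audits in Agency Problems with Degenerate Noise and Cyber Threats

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic SIR model of cyber risk of Mastrolia and Yan, protection effort moves a coordinate that carries no noise. A principal who watches the cluster continuously therefore obtains the first best, and moral hazard survives only between audits. We ask what it costs. We consider nonlinear degenerate jump diffusions, an agent with exponential utility and a smooth first-best value. Under audits of mesh $\Delta$, the smallest loss over all contracts with a given floor and cap is $(\kappa^{\rm tim}+\kappa^{\rm risk})\Delta^2+o(\Delta^2)$. Both constants are explicit. The first comes from the agent retiming his effort between audits, and the second from fluctuations that the audits miss. We construct a contract that attains this loss under every best response. A bounded expected number of unscheduled readings of the noiseless coordinate removes $\kappa^{\rm tim}$, whereas even continuous observation of that coordinate leaves $\kappa^{\rm risk}$ unchanged. We deduce a cube-root rule for the audit frequency and apply the results to a cluster under cyber attack.

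## 1 Introduction

A holding company seldom has a live view of its subsidiaries' machines. It hears of major incidents when they happen, but it learns how many devices are infected or protected only at the next security audit. In the meantime the subsidiary can postpone protection until the auditors are due. It may also be blamed for an outbreak that came and went unseen. This work prices these two frictions and determines how pay and audits should respond to them.

### 1.1 Incentives between audits

Mastrolia and Yan [MY25] describe the subsidiary's cluster by
$$
\begin{cases}
dS_t=-(\beta I_t+\eta_t+\alpha_t)S_t\,dt-\tilde\sigma S_tI_t\,d\widetilde W_t,\\
dI_t=\big((\beta I_t+\eta_t)S_t-\rho I_t\big)dt+\tilde\sigma S_tI_t\,d\widetilde W_t,\\
dR_t=(\rho I_t+\alpha_tS_t)\,dt,
\end{cases}
$$
where $\alpha$ is the hidden protection effort and $\eta$ the attack level. The noise only exchanges mass between $S$ and $I$. The drift is therefore outside the range of the volatility matrix, so effort does not act through an equivalent change of measure. In fact the path reveals it: $\alpha_t=(\dot R_t-\rho I_t)/S_t$.

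Now suppose that the state is seen only at audit dates. The increment of $R$ mixes protection with the unobserved recoveries $\rho\int I_t\,dt$, and it does not show when the protection took place. *How much of the first best does the principal lose, and which contract loses least?* Theorem 2.2 gives the exact leading term.

The contracts are arbitrary Borel functions of the audit data, and the agent reacts continuously to shocks that the principal never sees. The usual parametrization of contracts by freely chosen sensitivities is not available, because most such contracts are not functions of the audit data.

### 1.2 Comparison with the literature

- *Continuous-time agency.* In [HM87, CPT18] effort acts in the directions of the noise. Hu, Ren and Touzi [HRT19] are the closest to us. They give necessary and sufficient optimality conditions for degenerate systems in which the nondegenerate part is observed continuously and the rest is not contractible. Forcing contracts for controls revealed by the path appear in [CH24, CHPT26], and Proposition 2.1 is of that kind. These works do not study sampled observations.
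- *Frequency of monitoring.* The papers [HS02, SS15] find the limits of discrete-time problems whose noise remains nondegenerate. Frick, Iijima and Ishii [FII23] obtain the exponential rate of convergence to the first best in a static problem. Recent work treats one interim review [CKLT26], or a linear system with two controllers and two wages [JSSA26].
- *Inspections.* It is known that random inspections can provide better incentives than predictable ones [VMS20, BK23]. We identify exactly which part of the loss they remove, and show that their rate need not grow with the number of scheduled audits.

We make two technical contributions.

1. We prove a lower bound for all contracts by constructing deviations that leave the audit record unchanged. The construction adapts Bismut's perturbation of the noise [B81] and coupling by change of measure [W11].
2. We construct a matching contract and control all of the agent's best responses, without any concavity assumption on his problem.

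To our knowledge, neither the rate nor the constants were known. The factor $1/12$ and the cube-root rule have counterparts in the optimal sampling of SDEs [CC80, MG04], where there is no strategic agent.

Our setting differs from [MY25] in several respects. The attacker's strategy is fixed, so there is no ambiguity. Accident intensities depend on effort only through the state. The agent has exponential utility, and his effort is limited only by its cost and by the state space.

Section 2 states the model and the main theorem. Section 3 gives the lower bound, Section 4 the contract and the audit schedule, and Section 5 the cyber application. The longer proofs are in the appendices.

## 2 The model and the audited bilevel problem

### 2.1 State process and weak formulation

Fix a horizon $T$, a finite nonempty set $E$ of accident types, and jump sizes $y_e\in\mathbb R^d$. The state $X=(Y,R)\in\mathbb R^d\times\mathbb R$ starts at $x_0$ and follows
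$$
dY_t=b(X_t)dt+\sigma(X_t)dW_t+\sum_e y_e\,dN^e_t,\qquad dR_t=\big(f(X_t)+s(X_t)\alpha_t\big)dt. \tag{2.1}
$$
Here $W$ is a $d$-dimensional Brownian motion. The counting processes $N^e$ have no common jumps and have intensities $\lambda_e(X_{t-})$. Their compensated versions are denoted $\tilde N^e$. The agent's cumulative cost is
$$
\mathcal C_t=\int_0^t\big(\ell(X_{t'})+\tfrac12s(X_{t'})\alpha_{t'}^2\big)dt'.
$$
The principal has terminal reward $F^P$ and running cost $C^P$.

**Assumption 2.1.** The functions $b,\sigma,f,s,\ell,\lambda_e,F^P,C^P$ are in $C_b^\infty(\mathbb R^{d+1})$, and $\inf\lambda_e>0$. There is an open set $\mathcal O$, invariant under the translations by $(y_e,0)$, with $x_0\in\overline{\mathcal O}$. On $\mathcal O$, $\sigma$ is invertible, $s>0$ and $\ell\ge0$.

**Definition 2.1.** An *effort* is a weak solution $(X,W,N,\alpha)$ of (2.1), on any filtered probability space, in which $\alpha$ is real-valued and progressive, $X$ stays in $\overline{\mathcal O}$, and $\mathcal C_T<\infty$. A *contract* is a Borel function $\xi$ of the path of $(X,N)$ with values in $[0,K]$.

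The agent's net wealth is $\mathcal W=\xi-\mathcal C_T$. Fix his risk aversion $\gamma>0$ and reservation wage $\xi_0>0$. A contract and an effort form a *feasible pair* if

- **(IC)** the effort is a best response, that is, it minimizes $\mathbb E[e^{-\gamma\mathcal W}]$;
- **(IR)** $\mathbb E[e^{-\gamma\mathcal W}]\le e^{-\gamma\xi_0}$.

The principal receives $J^P=\mathbb E\big[F^P(X_T)-\int_0^TC^P(X_t)dt-\xi\big]$.

### 2.2 The first best

Write $x=(y,r)$ and $\delta_e\varphi(x)=\varphi(y+y_e,r)-\varphi(x)$, and set
$$
\mathcal A\varphi=b\cdot\nabla_y\varphi+\tfrac12{\rm Tr}(\sigma\sigma^\top\nabla_y^2\varphi)+\sum_e\lambda_e\delta_e\varphi,\qquad H(x,p)=f(x)p+\tfrac12s(x)p^2-\ell(x).
$$

**Assumption 2.2.**

(i) Some $v\in C_b^\infty([0,T]\times\mathbb R^{d+1})$ solves
$$
\partial_tv+\mathcal Av+H(x,\partial_rv)=C^P,\qquad v(T,\cdot)=F^P\qquad\text{on }\overline{\mathcal O}. \tag{2.2}
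$$
We set $a=\partial_rv$ and $g=f+sa$.

(ii) There is a compact interval $A\ni0$ whose interior contains the closure of $a([0,T]\times\overline{\mathcal O})$, such that $A$-valued controls leave $\overline{\mathcal O}$ invariant. The solution $X^*$ of (2.1) with $\alpha_t=a(t,X^*_t)$ lies in $\mathcal O$, $dt\otimes d\mathbb P$-a.e.

(iii) $K>\xi_0+T\sup(\ell+\frac12sa^2)$.

Lemma 5.1 gives a sufficient condition for (i). For any effort, put
$$
u_t=\alpha_t-a(t,X_t),\qquad\Lambda=\tfrac12\int_0^Ts(X_t)u_t^2\,dt,\qquad V^{FB}=v(0,x_0)-\xi_0.
$$
Itô's formula for $v$ shows that the loss of a feasible pair is
$$
L:=V^{FB}-J^P=\mathbb E[\Lambda]+\mathbb E[\mathcal W-\xi_0]. \tag{2.3}
$$
Both terms are nonnegative, the second by (IR) and Jensen's inequality.

**Proposition 2.1.** *If the whole path of $X$ is contractible, the principal attains $V^{FB}$.*

*Proof.* Let $\xi^\circ=\xi_0+\int_0^Ta\,dR_t-\int_0^TH(X_t,a)\,dt$ and $\xi=(\xi^\circ\vee0)\wedge K$. For every effort $\xi^\circ-\mathcal C_T=\xi_0-\Lambda$, so $\mathcal W\le\xi_0$. For $\alpha=a$ the truncation is inactive and $\mathcal W=\xi_0$. This pair is feasible and has $L=0$. ∎

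### 2.3 Bilevel optimization under audits

Let $w(t,x)$ be continuous and bounded between two positive constants. Each audit fixes the date of the next:
$$
t_0=0,\qquad t_{k+1}=\big(t_k+\Delta\,w(t_k,X_{t_k})\big)\wedge T.
$$
Accidents are public. Fix one type $e_1\in E$. We consider three regimes, according to what the contract may depend on.

- **Regime 0:** the audit results $(X_{t_k})_k$ and the path of $N$.
- **Regime 1:** in addition, the values of $R$ at the jump times of $N^{e_1}$.
- **Regime 2:** in addition, the whole path of $R$.

Taking $y_{e_1}=0$ and $\lambda_{e_1}$ constant turns Regime 1 into Poisson spot checks, at an arbitrarily small fixed rate. The principal's value is
$$
V^\iota_\Delta=\sup\{J^P:\ \xi\text{ is allowed in Regime }\iota,\ \text{(IC) and (IR) hold}\}.
$$
Define
$$
m=\partial_ta+\mathcal Aa+g\,\partial_ra+(\partial_rH)(x,a),\qquad n=(\nabla_yH)(x,a),
$$
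$$
\kappa^{\rm tim}=\frac1{24}\,\mathbb E\int_0^T\big(w^2s\,m^2\big)(t,X_t^*)\,dt,\qquad
\kappa^{\rm risk}=\frac\gamma{24}\,\mathbb E\int_0^T\big(w^2|\sigma^\top n|^2\big)(t,X_t^*)\,dt.
$$

**Theorem 2.2 (Price of periodic audits).** *Under Assumptions 2.1 and 2.2, as $\Delta\to0$,*
$$
V^{FB}-V^0_\Delta=(\kappa^{\rm tim}+\kappa^{\rm risk})\Delta^2+o(\Delta^2),
$$
$$
V^{FB}-V^\iota_\Delta=\kappa^{\rm risk}\Delta^2+o(\Delta^2),\qquad\iota=1,2.
$$

**Remark 1 (Interpretation).** Differentiating (2.2) in $r$ gives, on $\mathcal O$,
$$
m=\partial_rC^P-(\partial_r\mathcal A)v, \tag{2.4}
$$
where $\partial_r\mathcal A$ is obtained by differentiating the coefficients. Thus $-m$ is the benefit, per unit time, of holding one more unit of $R$ that does not show up in the agent's own cost. Scheduled audits cannot reward him for delivering that unit early. The vector $-n$ is the sensitivity to $Y$ of his cost of keeping $R$ on track, so it measures his exposure to excursions of $Y$ between audits.

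## 3 The agent's problem: deviations that no audit detects

On the period $[t_k,t_{k+1})$ we write
$$
h=t_{k+1}-t_k,\qquad\tau=t_{k+1}-t,\qquad q=\tfrac12\tau(h-\tau),\qquad\dot q=\tau-\tfrac h2.
$$
A bar freezes a function at the last audit: $\bar\varphi=\varphi(t_k,X_{t_k})$. We also set ${\rm osc}_t=\Delta+(|X_t-X_{t_k}|\wedge1)$. Constants $C$ depend neither on $\Delta$ nor on the contract.

**Lemma 3.1.** *There are $p_0>1$ and $C$ such that every best response to every contract satisfies $\mathbb E[e^{p_0\gamma\mathcal C_T}]\le C$.*

**Lemma 3.2.** *Let $\Delta\to0$ along a sequence of efforts with $\mathbb E\Lambda\to0$. Then $X\to X^*$ in law, and ${\rm osc}\to0$ in $L^2(dt\otimes d\mathbb P)$. For bounded continuous $\varphi$,*
$$
\Delta^{-2}\,\mathbb E\int_0^T\bar\varphi\,q\,dt=\Delta^{-2}\,\mathbb E\int_0^T\bar\varphi\,\dot q^2dt\longrightarrow\frac1{12}\,\mathbb E\int_0^T(w^2\varphi)(t,X_t^*)\,dt.
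$$

**Theorem 3.3 (Lower bound).** *For any feasible pairs indexed by $\Delta\to0$, $\liminf L/\Delta^2$ is at least $\kappa^{\rm tim}+\kappa^{\rm risk}$ in Regime 0, and at least $\kappa^{\rm risk}$ in Regime 2.*

The proofs are in Appendices A and B. The agent bends the path by a multiple of the parabola $q$, which vanishes at the audits. His pay is unchanged, so the contract never has to be differentiated. In Regime 2 he can bend $Y$ but not $R$.

## 4 Optimal contract and audit schedule

### 4.1 The contract

Fix $\iota\in\{0,1\}$. Let $\vartheta\in C_b^\infty(\mathbb R)$ equal the identity on $[-1,1]$, and let $\Psi(z)=(1-e^{-\gamma z})/\gamma$. In period $k$, the gap to the forecast made at the last audit is
$$
z(t,r)=r-R_{t_k}-(t-t_k)\bar g,\qquad\varrho=z(t_{k+1},r).
$$
Put $\mu_e=\delta_e[H(\cdot,a(t,\cdot))]-g\,\delta_ea$. The amounts credited at the closing audit and at an accident are
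$$
G(x)=\Big(a(t_{k+1},x)-(1-\iota)\tfrac h2\bar m\Big)\vartheta(\varrho)-\tfrac h2\,\bar n\cdot(y-Y_{t_k}),
$$
$$
U_e(t,r)=\tfrac h2\,\bar n\cdot y_e-\tau\bar\mu_e-\iota\,\mathbf 1_{\{e=e_1\}}\frac{\bar m}{\bar\lambda_{e_1}}\,\vartheta(z(t,r)).
$$
To compute the fixed part of the pay, let
$$
\mathcal N(t,\varphi)=b\cdot\nabla_y\varphi+\tfrac12{\rm Tr}(\sigma\sigma^\top\nabla^2_y\varphi)-\tfrac\gamma2|\sigma^\top\nabla_y\varphi|^2+\sum_e\lambda_e\Psi(\delta_e\varphi+U_e)+H(x,\partial_r\varphi).
$$
Define $\mathcal V(t,x)=G+\tau G_1+\tau^2G_2+\tau^3G_3$ recursively by
$$
G_{i+1}=\frac1{(i+1)!}\,\partial_\tau^i\big[\mathcal N(t_{k+1}-\tau,\mathcal V)\big]_{\tau=0},\qquad i=0,1,2.
$$
The right side involves only $G,\dots,G_i$, so no equation has to be solved. The functions $\nabla G,G_1,G_2,G_3$ are bounded in $C_b^\infty$, uniformly in $\Delta\le1$ and in the audit results. Taylor's formula therefore gives, uniformly,
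$$
\partial_t\mathcal V+\mathcal N(t,\mathcal V)=O(\Delta^3). \tag{4.1}
$$
With the period shown as a superscript, the contract is $\xi^\Delta=(\xi^\circ\vee0)\wedge K$, where
$$
\xi^\circ=\xi_0+\Delta^{5/2}+\sum_k\Big[G^k(X_{t_{k+1}})-\mathcal V^k(t_k,X_{t_k})+\sum_e\int_{(t_k,t_{k+1}]}U_e^k(t,R_t)\,dN_t^e\Big]. \tag{4.2}
$$
It is allowed in Regime $\iota$.

**Theorem 4.1 (Upper bound).** *For small $\Delta$, best responses to $\xi^\Delta$ exist and satisfy (IR). For every choice of best responses,*
$$
L\le\big((1-\iota)\kappa^{\rm tim}+\kappa^{\rm risk}\big)\Delta^2+o(\Delta^2).
$$

The proof is in Appendix C. Since $V^1_\Delta\le V^2_\Delta$, Theorems 3.3 and 4.1 prove Theorem 2.2. They also show that the expansion does not depend on how the agent breaks ties.

**Remark 2.** The main term of $G$ pays for the excess of $R$ over its forecast. The piece rate is evaluated at the *closing* audit, which makes the agent track the fluctuations of $a(t,X_t)$ that the principal does not see. The last term of $U_e$ pays the missing flow benefit $-m$ in expectation.

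### 4.2 When to audit

By Lemma 3.2, the expected number of audits under $\xi^\Delta$ is asymptotic to $\Delta^{-1}\mathbb E\int_0^Tw(t,X_t^*)^{-1}dt$. Normalize $w$ so that this expectation equals one. Let $\Phi=(1-\iota)sm^2+\gamma|\sigma^\top n|^2$.

**Corollary 4.2 (Cube-root rule).** *For $\iota\in\{0,1\}$, the infimum over normalized $w$ of $\lim\Delta^{-2}(V^{FB}-V_\Delta^\iota)$ is*
$$
\frac1{24}\Big(\mathbb E\int_0^T\Phi(t,X_t^*)^{1/3}dt\Big)^3.
$$
*It is approached by audit frequencies $1/w$ proportional to $(\Phi+\epsilon)^{1/3}$, as $\epsilon\downarrow0$.*

*Proof.* Hölder's inequality gives $\mathbb E\int\Phi^{1/3}\le(\mathbb E\int w^2\Phi)^{1/3}(\mathbb E\int w^{-1})^{2/3}$. For the stated $w$ we have $\mathbb E\int w^2\Phi\le(\mathbb E\int(\Phi+\epsilon)^{1/3})^3$. ∎

## 5 Application to cyber risk management

### 5.1 The audited SIR–price system

Take $Y=(\log P,I)$ and $S=1-I-R$, with a constant attack level $\eta\ge0$:
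$$
\begin{cases}
d\log P_t=\big(\mu(I_t)-\tfrac12\sigma_P(I_t)^2\big)dt+\sigma_P(I_t)dW^1_t+\sum_e\log(1-c_e)\,dN_t^e,\\
dI_t=\big((\beta I_t+\eta)S_t-\rho I_t\big)dt+\tilde\sigma S_tI_t\,dW^2_t,\\
dR_t=(\rho I_t+S_t\alpha_t)\,dt.
\end{cases}
$$
A type $e$ records the origin of an incident, external or internal, and its severity $c_e\in(0,1)$. The functions $\mu$, $\sigma_P>0$ and $\lambda_e>0$ are smooth in $I$, and $\rho,\tilde\sigma,S_0,I_0>0$.

The subsidiary's cost rate is $\ell_AI+\frac12S\alpha^2$ with $\ell_A\ge0$. This is a quadratic cost per exposed device; the simulations in [MY25] use the weight $S^2$ instead. Negative effort rolls protection back, and the first best below never uses it.

Let $\mathcal O=\{i>0,\ r>0,\ i+r<1\}$ and $s=1-i-r$. Cut the coefficients off outside a neighbourhood of the simplex. Then Assumption 2.1 holds.

For bounded $\alpha\ge0$, $S$ solves a homogeneous linear equation, $I$ solves a linear equation with nonnegative source, and $\dot R\ge\rho I$. Hence $\overline{\mathcal O}$ is invariant, and from our initial state $X_t\in\mathcal O$ for $t>0$. Assumption 2.2(ii) therefore holds whenever $\inf a>0$ on $[0,T]\times\overline{\mathcal O}$.

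The next lemma holds in the general model and is proved in Appendix D.

**Lemma 5.1.** *Let $\Pi=C^P-\mathcal AF^P-H(\cdot,\partial_rF^P)$. For every $T_0$ there are $\epsilon_0,C>0$, independent of $C^P$, with the following property. If $T\le T_0$ and $T\|\Pi\|_{C^2}\le\epsilon_0$, then (2.2) has a solution $v\in C_b^\infty$, and $\sup_t\|v(t,\cdot)-F^P\|_{C^2}\le CT\|\Pi\|_{C^2}$.*

### 5.2 The cost of auditing a cluster

**Corollary 5.2.** *Suppose that $\inf_{\overline{\mathcal O}}\partial_rF^P>0$ and that $K$ is large. Theorem 2.2 applies to the SIR–price system for every $C^P$ when $T$ is small, and for every $T$ when $\|\Pi\|_{C^2}$ is small. Its constants are given by*
$$
m=\partial_rC^P+(\beta i+\eta)\partial_iv+\tilde\sigma^2s\,i^2\partial_{ii}v,\qquad
|\sigma^\top n|^2=\tilde\sigma^2s^2i^2\big(\rho a-\tfrac12a^2-\ell_A\big)^2.
$$

*Proof.* Lemma 5.1 gives a smooth $v$ with $\inf a>0$ on $\overline{\mathcal O}$. The formulas follow from (2.4) and $H=\rho ip+\frac12(1-i-r)p^2-\ell_Ai$. ∎

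The middle term of $m$ is the force of infection multiplied by the marginal value of an infection. It is the damage done per unit time by leaving a device exposed until the audit.

**Example 5.1.** Let $\pi>0$, $F^P=\pi r$ and $C^P=(\rho\pi-\ell_A)i+\frac12\pi^2s$ on $\overline{\mathcal O}$. For every horizon, $v=\pi r$ and $a=\pi$. With equally spaced audits,
$$
\kappa^{\rm tim}=\frac{\pi^4}{96}\,\mathbb E\int_0^TS_t^*\,dt,\qquad
\kappa^{\rm risk}=\frac{\gamma\tilde\sigma^2}{24}\big(\rho\pi-\tfrac12\pi^2-\ell_A\big)^2\,\mathbb E\int_0^T(S_t^*I_t^*)^2dt.
$$
The loss in Regime 0 is thus exactly of order $\Delta^2$. Counting the recovered devices after each incident removes the first constant. When the second is nonzero, scheduled audits should then have frequency proportional to $(SI)^{2/3}$, and so be densest when contagion peaks.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* We use the tail argument behind Gehring's lemma. Let $\mathcal Q=e^{\gamma\mathcal C_T}$ and $c\ge1$. Consider the deviation that switches to zero effort when $e^{\gamma\mathcal C_t}$ first reaches $c$. It changes nothing on $\{\mathcal Q<c\}$. On the complement, its disutility is at most $ce^{\gamma T\|\ell\|_\infty}$, while the original disutility is at least $e^{-\gamma K}\mathcal Q$. With $C_0=e^{\gamma(K+T\|\ell\|_\infty)}$, (IC) gives
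$$
\mathbb E[\mathcal Q\mathbf 1_{\{\mathcal Q\ge c\}}]\le C_0\,c\,\mathbb P(\mathcal Q\ge c).
$$
Thus $\phi(c)=\mathbb E(\mathcal Q-c)^+$ satisfies $\phi(1)\le C_0$ and $\phi\le-C_0c\,\phi'$ a.e. It follows that $\phi(c)\le C_0c^{-1/C_0}$. Since $\mathbb P(\mathcal Q\ge2c)\le\phi(c)/c$, any $p_0\in(1,1+1/C_0)$ works. ∎

*Proof of Lemma 3.2.* The drift of $R$ is $g+su$, and $\mathbb E\int|su|\,dt\to0$. The laws of $X$ are therefore tight, and every limit solves the martingale problem of $X^*$. That problem is well posed, since the coefficients are Lipschitz and the intensities are bounded.

In a Skorokhod representation, both $(t,X_t)$ and $(t_k,X_{t_k})$ tend to $(t,X_t^*)$ at every continuity time $t$ of $X^*$. On each period, $\int q\,dt=\int\dot q^2dt=h^3/12$. Moreover $h=\Delta\bar w$ except in the last period. Dominated convergence concludes. ∎

## Appendix B. Proof of Theorem 3.3

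We may work along a subsequence on which $L/\Delta^2$ converges to a finite limit. Then $\mathbb E\Lambda\le C\Delta^2$, so Lemma 3.2 applies. We write $\Theta=o_*(\Delta)$ if $\Theta/\Delta\to0$ in every $L^i$, $i<\infty$. Let $p_0'$ be the conjugate exponent of $p_0$.

**Step 1. The loss controls marginal utility.** Set $Q=e^{-\gamma\mathcal W}/\mathbb E[e^{-\gamma\mathcal W}]$. Since $Q\le e^{\gamma(K+\mathcal C_T)}$, Lemma 3.1 bounds $Q$ in $L^{p_0}$. By (IR), $\mathcal W-\xi_0\ge-\gamma^{-1}\log Q$. We have $\mathbb EQ=1$ and $c-1-\log c\ge(c-1)^2/(2(c\vee1))$ for $c>0$. Hence (2.3) gives
$$
L\ge\mathbb E\Lambda+\frac1{2\gamma}\,\mathbb E\frac{(Q-1)^2}{Q\vee1}. \tag{B.1}
$$
In particular $Q\to1$ in $L^p$ for $p<p_0$. By the Cauchy–Schwarz and Hölder inequalities, $|\mathbb E[(Q-1)\Theta]|\le C\Delta\|\Theta\|_{2p_0'}$. Therefore
$$
\Theta=o_*(\Delta)\quad\Longrightarrow\quad\mathbb E[(Q-1)\Theta]=o(\Delta^2). \tag{B.2}
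$$

**Step 2. A path with the same audit record.** Fix $\epsilon\in(0,1)$ and a continuous, compactly supported field $\zeta=(\zeta^Y,\zeta^R)$ on $[0,T]\times\mathcal O$, extended by zero. In Regime 2 take $\zeta^R=0$. On each period define
$$
X'_t=X_t+\epsilon q\bar\zeta+\tau(\omega_t,0),\qquad d\omega_t=\frac{\sigma(X_t')-\sigma(X_t)}\tau\,dW_t,\qquad\omega_{t_k}=0.
$$
The coefficient of this equation is uniformly Lipschitz in $\omega$. It is bounded by $C(\Delta+|\omega|)$, because $q/\tau\le C\Delta$. So $\omega$ is well defined, and its supremum over the period is $O(\Delta^{3/2})$ in every $L^i$. Consequently $X'=X$ at every audit date, and
$$
dY'=\big(b(X)+\epsilon\dot q\bar\zeta^Y-\omega\big)dt+\sigma(X')dW+\sum_ey_e\,dN^e,\qquad\dot R'=\dot R+\epsilon\dot q\bar\zeta^R.
$$
Call a period *active* if $\bar\zeta\ne0$. On the other periods $X'=X$.

**Step 3. Localization and change of measure.** Fix an integer $j>4p_0'$. Let $\mathcal K\subset\mathcal O$ be a compact neighbourhood of all points obtained from the spatial support of $\zeta$ by at most $j$ jumps. Let $\theta$ be the first time in an active period at which $X\notin\mathcal K$ or $|\omega|>\Delta^{5/4}$, with $\inf\emptyset=\infty$. We claim that
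$$
\mathbb P(\theta\le T)=O(\Delta^j). \tag{B.3}
$$
There are $O(1/\Delta)$ periods, and each contains more than $j$ accidents with probability $O(\Delta^{j+1})$. Otherwise $\theta\le T$ requires one of three events in some period: $|\omega|$ exceeds $\Delta^{5/4}$, the continuous part of $Y$ moves by a fixed amount, or $R$ does. The probabilities of the first two decay faster than any power of $\Delta$, by moment bounds. So does that of the third, by Lemma 3.1 and
$$
|R_t-R_{t_k}|\le C\Delta+C(\Delta\,\mathcal C_T)^{1/2}. \tag{B.4}
$$
This proves (B.3).

In active periods before $\theta$ we have $|X'-X|\le C\Delta^2$. For small $\Delta$, the segment $[X,X']$ then stays in a fixed compact subset of $\mathcal O$. At these times put
$$
\phi=\sigma(X')^{-1}\big(b(X)-b(X')+\epsilon\dot q\bar\zeta^Y-\omega\big),\qquad\alpha'=\frac{\dot R'-f(X')}{s(X')}.
$$
In inactive periods put $\phi=0$ and $\alpha'=\alpha$. Define the Doléans-Dade exponential
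$$
D=\mathcal E\Big(-\int\phi\cdot dW+\sum_e\int\Big(\frac{\lambda_e(X'_-)}{\lambda_e(X_-)}-1\Big)d\tilde N^e\Big)_{T\wedge\theta}.
$$
Its two integrands are bounded by $C\Delta$ and $C\Delta^2$, so $\mathbb ED=1$.

By Girsanov's theorem, under $D\cdot\mathbb P$ the pair $(X',\alpha')$ solves (2.1) up to $\theta$, with Brownian motion $W+\int\phi\,dt$. Continue with zero effort after $\theta$. This defines an effort. On $\{\theta>T\}$ it has the same audit dates, audit results and accidents as the original one. If $\zeta^R=0$ it also has the same path of $R$. So it receives the same pay on that event.

Let $B$ be its cost minus the original cost, both taken over $[0,T\wedge\theta]$. Then (IC) yields
$$
1\le\mathbb E[QDe^{\gamma B}]+C\,\mathbb E\big[De^{\gamma(\mathcal C_T+B)}\mathbf 1_{\{\theta\le T\}}\big]. \tag{B.5}
$$

**Step 4. Expansion of the density and the cost.** Set
$$
\mathcal S=\int_0^T\dot q\,\overline{(\sigma^{-1}\zeta^Y)}\cdot dW.
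$$
The process $\Delta^{-1}\big(\phi\mathbf 1_{\{t<\theta\}}-\epsilon\dot q\,\overline{(\sigma^{-1}\zeta^Y)}\big)$ is bounded. It tends to zero in measure, by Lemma 3.2 and (B.3). The Burkholder–Davis–Gundy inequality then gives
$$
D-1=-\epsilon\mathcal S+o_*(\Delta),\qquad\|\mathcal S\|_i=O(\Delta)\quad\text{for all }i. \tag{B.6}
$$

As a function of $(x,\dot r)$, the cost rate is $\ell+(\dot r-f)^2/(2s)$. Its derivative in $\dot r$ is $\alpha$, and its gradient in $x$ is $-(\nabla_xH)(x,\alpha)$. Taylor's formula shows that, in active periods before $\theta$, the integrand of $B$ is
$$
\epsilon\dot q\bar\zeta^R\alpha-\epsilon q\,\bar\zeta\cdot(\nabla_xH)(X,\alpha)+O(\epsilon^2\Delta^2)+O\big(\Delta^{9/4}(1+\alpha^2)\big), \tag{B.7}
$$
with constants independent of $\epsilon$. At these times $s$ is bounded below, so $|B|\le C\Delta(1+\mathcal C_T)$. By Lemma 3.1, any fixed moment of $e^{\gamma|B|}$ is bounded for small $\Delta$. Hölder's inequality now bounds the last term of (B.5) by $C\,\mathbb P(\theta\le T)^{1/(2p_0')}=o(\Delta^2)$.

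Substitute $\alpha=a+u$ in (B.7). Replacing $\alpha$ by $a$ inside $\nabla_xH$ changes $B$ by at most $C\Delta^2(\Lambda^{1/2}+\Lambda)$. Extending the integrals that do not contain $u$ from $T\wedge\theta$ to $T$ changes it by at most $C\Delta\mathbf 1_{\{\theta\le T\}}$. Since $q$ vanishes at the audits, integration by parts gives
$$
\int_0^T\dot q\bar\zeta^Ra\,dt=-\int_0^Tq\bar\zeta^R\big(\partial_ta+\mathcal Aa+(g+su)\partial_ra\big)dt-\int_0^Tq\bar\zeta^R\,dM^a,
$$
where $M^a$ is the martingale part of $a(t,X_t)$. The last integral is centred and is $O(\Delta^2)$ in $L^2$. Therefore
$$
\mathbb EB=\epsilon\,\mathbb E\int_0^{T\wedge\theta}\dot q\bar\zeta^Ru\,dt-\epsilon\,\mathbb E\int_0^Tq\,\overline{(\zeta^Rm+\zeta^Y\cdot n)}\,dt+O(\epsilon^2\Delta^2)+o(\Delta^2). \tag{B.8}
$$
The first integral is at most $C\Delta\Lambda^{1/2}$ in absolute value. The same decomposition thus shows that $B/\Delta\to0$ in probability. Together with $|B|\le C\Delta(1+\mathcal C_T)$, this gives $B=o_*(\Delta)$.

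**Step 5. Duality.** We have
$$
De^{\gamma B}-1=(D-1)+\gamma B+\gamma(D-1)B+D(e^{\gamma B}-1-\gamma B),
$$
and the last two terms are $o(\Delta^2)$ in $L^{p_0'}$. Insert this in (B.5), and use $\mathbb EQ=\mathbb ED=1$, (B.2) and (B.6). We obtain
$$
0\le-\epsilon\,\mathbb E[(Q-1)\mathcal S]+\gamma\,\mathbb EB+o(\Delta^2).
$$
By (B.8), this reads
$$
\mathbb E\int_0^Tq\,\overline{(\zeta^Rm+\zeta^Y\cdot n)}\,dt\le\mathbb E\int_0^{T\wedge\theta}\dot q\bar\zeta^Ru\,dt-\frac1\gamma\mathbb E[(Q-1)\mathcal S]+C\epsilon\Delta^2+o(\Delta^2).
$$
Apply Young's inequality in the two forms
$$
\dot q\bar\zeta^Ru\le\frac{su^2}2+\frac{(\dot q\bar\zeta^R)^2}{2s},\qquad|(Q-1)\mathcal S|\le\frac{(Q-1)^2}{2(Q\vee1)}+\frac{(Q\vee1)\mathcal S^2}2,
$$
the first in active periods only. By (B.1), the first terms contribute at most $L$ in total. Also $\mathbb E[(Q\vee1)\mathcal S^2]=\mathbb E\mathcal S^2+o(\Delta^2)$ by Step 1 and (B.6). Let $\Delta\to0$ using Lemma 3.2, and then let $\epsilon\to0$:
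$$
\lim\frac L{\Delta^2}\ge\frac1{12}\,\mathbb E\int_0^Tw^2\Big(\zeta^Rm-\frac{(\zeta^R)^2}{2s}+\zeta^Y\cdot n-\frac{|\sigma^{-1}\zeta^Y|^2}{2\gamma}\Big)(t,X^*_t)\,dt.
$$
Take $\zeta^Y=\chi\gamma\sigma\sigma^\top n$, and in Regime 0 take $\zeta^R=\chi sm$, where $\chi\in C_c(\mathcal O;[0,1])$. Letting $\chi\uparrow1$ and using Assumption 2.2(ii) proves the theorem. ∎

## Appendix C. Proof of Theorem 4.1

**Step 1. Incentives within a period.** Let $J_e=\delta_e\mathcal V+U_e$ and $\lambda=\lambda_{e_1}$. Suppose that $|\varrho|\le1$. Then $G=a(t_{k+1},\cdot)\varrho$, up to a term whose gradient is $O(h)$ in $C_b^\infty$. Since $\mathcal A$ acts only on $y$, $\Psi'(0)=1$ and $\partial_pH(x,a)=g$,
$$
G_1=H(x,a)+\varrho\big(\mathcal Aa+g\,\partial_ra-\iota\bar m\lambda/\bar\lambda\big)+\varrho^2O(1)+h\,O(1).
$$
The two $O(1)$ terms are bounded in $C^1$. Now differentiate $\mathcal V$ and use $a(t_{k+1},x)=a+\tau\partial_ta+O(h^2)$. Up to errors $O(h^2+h|\varrho|)$, we get at $(t,x)$
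$$
\begin{aligned}
\partial_r\mathcal V&=a+(\varrho+\tau g)\partial_ra+\tau\big(m-\iota\bar m\lambda/\bar\lambda\big)-(1-\iota)\tfrac h2\bar m,\\
\nabla_y\mathcal V&=(\varrho+\tau g)\nabla_ya+\tau n-\tfrac h2\bar n,\\
J_e&=(\varrho+\tau g)\delta_ea+\tau(\mu_e-\bar\mu_e)-\iota\mathbf 1_{\{e=e_1\}}\bar m\,\vartheta(z)/\bar\lambda.
\end{aligned}
$$
Here $\varrho+\tau g=z+\tau(g-\bar g)$, and $g,m,n,\mu_e,\lambda$ are bounded and Lipschitz. Writing $z_t=z(t,R_t)$, we find along any effort
$$
|\partial_r\mathcal V-a-(1-\iota)\bar m\dot q|+|\nabla_y\mathcal V-\bar n\dot q|+\sum_e|J_e|\le C\big(|z_t|+\Delta\,{\rm osc}_t\big). \tag{C.1}
$$
This also holds when $|\varrho|>1$, because the left side is bounded and $|z_t|\ge\frac12$ for small $\Delta$. Finally $z_t=\int_{t_k}^t(g-\bar g+su)\,dt'$, so
$$
\int_0^Tz_t^2\,dt\le C\Delta^2\Big(\int_0^T{\rm osc}_t^2\,dt+\Lambda\Big). \tag{C.2}
$$

**Step 2. The agent's wealth.** Set $Z=\sigma^\top\nabla_y\mathcal V$ and $\Lambda'=\frac12\int_0^Ts(\alpha-\partial_r\mathcal V)^2dt$. Let
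$$
\Sigma=\int_0^TZ\cdot dW+\sum_e\int_0^TJ_e\,d\tilde N^e+\int_0^T\Big(\frac\gamma2|Z|^2+\sum_e\lambda_e\big(J_e-\Psi(J_e)\big)\Big)dt,
$$
with integrands evaluated at $(t,X_{t-})$. Apply Itô's formula to $\mathcal V$ on each period and use (4.1). For every effort,
$$
\xi^\circ-\mathcal C_T=\xi_0+\Delta^{5/2}+O(\Delta^3)-\Lambda'+\Sigma, \tag{C.3}
$$
where the error has a deterministic bound.

The variable $M=e^{-\gamma\Sigma}$ is the terminal value of the stochastic exponential of $-\gamma\int Z\cdot dW+\sum_e\int(e^{-\gamma J_e}-1)d\tilde N^e$. The integrands are bounded, so $\mathbb EM=1$.

By (C.1) and (B.4), $|Z|+\sum_e|J_e|\le C\Delta^{1/2}(1+\mathcal C_T)^{1/2}$. Hence, for $A$-valued efforts and, by Lemma 3.1, for best responses,
$$
\|\Sigma\|_i=O(\Delta^{1/2}),\qquad\mathbb P(|\Sigma|>c)=O(\Delta^i)\qquad\text{for all }i\text{ and }c>0. \tag{C.4}
$$

**Step 3. Existence and participation.** We use the compactness method of [HL90]. Take a minimizing sequence of efforts and put $\nu=\sqrt{s(X)}\,\alpha$. The expectations $\mathbb E\int\nu^2dt$ are bounded, so the laws of $(X,W,N,\int_0^\cdot\nu\,dt)$ are tight. Any limit stays in $\overline{\mathcal O}$ and solves (2.1) with $dR=(f+\sqrt s\,\nu)dt$, because this drift is affine in $\nu$. It is an effort, with $\alpha=\nu/\sqrt s$ where $s>0$ and $\alpha=0$ elsewhere.

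The cost is lower semicontinuous. The contract is Skorokhod continuous at every path with no accident at an audit date, since $w$ is continuous and a period of zero length contributes zero to (4.2). Audit dates are predictable, so such paths have full measure under the limit. By Fatou's lemma the limit is a best response.

Next let the agent use the projection of $\partial_r\mathcal V$ on $A$ as a feedback control. Then $|z_t|\le C\Delta$, so $\partial_r\mathcal V=a+O(\Delta)$ by (C.1). The projection is thus inactive, and $\Lambda'=0$. By (C.3), (C.4) and Assumption 2.2(iii), the cap binds with probability $O(\Delta^3)$. The floor can only help the agent. Therefore
$$
\mathbb E\big[e^{-\gamma(\mathcal W-\xi_0)}\big]\le e^{-\gamma\Delta^{5/2}+O(\Delta^3)}+O(\Delta^3)\le1.
$$
Every best response does at least as well, and so satisfies (IR).

**Step 4. Every best response is close to this feedback.** Fix a best response and let $\Omega_0=\{|\Sigma|\le\xi_0/2\}$. Since $\mathcal W\le(\xi^\circ-\mathcal C_T)\vee0$, (C.3) gives
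$$
\mathcal W-\xi_0\le\Sigma+2\Delta^{5/2}-\big(\Lambda'\wedge\tfrac{\xi_0}2\big)\qquad\text{on }\Omega_0. \tag{C.5}
$$
By (IR),
$$
e^{2\gamma\Delta^{5/2}}\ge\mathbb E\Big[\mathbf 1_{\Omega_0}M\Big(1+\gamma\big(\Lambda'\wedge\tfrac{\xi_0}2\big)\Big)\Big].
$$
The variable $M$ is bounded in $L^2$, so (C.4) gives $\mathbb E[M\mathbf 1_{\Omega_0}]=1-O(\Delta^3)$. Also $M\ge e^{-\gamma\xi_0/2}$ on $\Omega_0$. Hence $\mathbb E[\Lambda'\wedge\frac{\xi_0}2]=O(\Delta^{5/2})$.

Since $\Lambda'\le C(1+\mathcal C_T)$, Lemma 3.1 gives
$$
\mathbb E\big[\Lambda'\mathbf 1_{\{\Lambda'>\xi_0/2\}}\big]\le\|\Lambda'\|_{10}\,\mathbb P(\Lambda'>\xi_0/2)^{9/10}=O(\Delta^{9/4}).
$$
Thus $\mathbb E\Lambda'=o(\Delta^2)$.

**Step 5. The loss.** By (C.1) and (C.2), $\Lambda\le2\Lambda'+C\Delta^2(1+\Lambda)$. So $\mathbb E\Lambda=O(\Delta^2)$, and Lemma 3.2 applies. Using (C.2) again, the right side of (C.1) is $o(\Delta)$ in $L^2(dt\otimes d\mathbb P)$. Consequently
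$$
\mathbb E\Lambda=\frac{1-\iota}2\,\mathbb E\int_0^T\overline{sm^2}\,\dot q^2dt+o(\Delta^2)=(1-\iota)\kappa^{\rm tim}\Delta^2+o(\Delta^2).
$$
Since $0\le J_e-\Psi(J_e)\le CJ_e^2$, we also have
$$
\mathbb E\Sigma=\frac\gamma2\,\mathbb E\int_0^T\overline{|\sigma^\top n|^2}\,\dot q^2dt+o(\Delta^2)=\kappa^{\rm risk}\Delta^2+o(\Delta^2).
$$
Finally (C.4), (C.5) and $\mathcal W\le K$ give $\mathbb E[\mathcal W-\xi_0]\le\mathbb E\Sigma+o(\Delta^2)$. The identity (2.3) concludes the proof. ∎

## Appendix D. Proof of Lemma 5.1

We use the classical Bernstein–Oleinik estimates. The function $\varphi=v-F^P$ should solve
$$
\partial_t\varphi+\mathcal A\varphi+(f+s\,\partial_rF^P)\partial_r\varphi+s\,\psi(\partial_r\varphi)=\Pi,\qquad\varphi(T,\cdot)=0,
$$
with $\psi(p)=p^2/2$. Replace $\psi$ by a $C_b^\infty$ function that agrees with it on $[-1,1]$, and add $\nu>0$ times the Laplacian in $x$. The resulting uniformly parabolic semilinear equation has a $C_b^\infty$ solution.

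For $j\ge2$, set
$$
\Theta=\sum_{|\mathbf k|\le j}(\partial^{\mathbf k}\varphi)^2,\qquad\mathsf n_j(t)=\sup_x\Theta(t,x)^{1/2}.
$$
Let $\mathcal L$ be the linearized parabolic operator, without its jump part. Differentiate the equation to compute $\mathcal L\Theta$.

The only unsigned terms containing derivatives of order $j+1$ come from differentiating $\sigma\sigma^\top$ once. They are bounded by $C\Theta^{1/2}\sum_{|\mathbf k|=j}|\sigma^\top\nabla_y\partial^{\mathbf k}\varphi|$. Up to $C\Theta$, they are absorbed by the term $\sum_{\mathbf k}|\sigma^\top\nabla_y\partial^{\mathbf k}\varphi|^2$ of $\mathcal L\Theta$.

As long as $\mathsf n_2\le1$, the other commutators and the jump terms contribute at most $C_j\mathsf n_j^2$. For products of derivatives this follows from the Landau–Kolmogorov interpolation inequalities applied to $\nabla^2\varphi$. The maximum principle gives
$$
\mathsf n_j(t)^2\le C_j\int_t^T\big(\mathsf n_j^2+\|\Pi\|_{C^j}\mathsf n_j\big)dt',
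$$
with $C_j$ independent of $\nu$. By Gronwall's lemma, $\mathsf n_j\le C_je^{C_jT_0}T\|\Pi\|_{C^j}$.

For $j=2$ and $\epsilon_0$ small this bound is below $1$. By continuity it therefore holds on all of $[0,T]$, and the modification of $\psi$ is inactive. All spatial derivatives are then bounded uniformly in $\nu$, and the equation bounds the time derivatives. Letting $\nu\to0$ and applying the Arzelà–Ascoli theorem gives the solution. ∎
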